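\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{\bf Approximating Permutation Distributions of Fixed-Order Statistics by $k$-wise Uniform Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random permutation is $k$-wise uniform if any $k$ of its values are distributed as under the uniform law. We prove that every such permutation reproduces the permutation distribution of every statistic of fixed order $r$, within Kolmogorov distance $C_r(\log k)^{C_r}/\sqrt{k}$. The bound depends on neither the sample size nor the data, and the ex\-po\-nent $1/2$ is optimal. It covers rank statistics of fixed order, distance covariance, and the mutual dependence measures of Jin and Matteson. For a fixed number of components and a fixed additive accuracy, their permutation p-values can therefore be computed deterministically from polynomially many evaluations. The same bound follows for statistics of order $r \le k$ in $k$-wise independent variables with arbitrary marginals. This limits the power of sums and maxima of pairwise statistics against $k$-wise independent alternatives, at every sample size.
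\end{abstract}

{\bf Key words:}\quad {\small distance covariance; limited independence; mutual independence; permutation tests; symmetric group}

\section{Introduction}\label{intro}

Let $X = (X_1, \dots, X_d)$ consist of $d$ random vectors, observed through $n$ independent copies, and consider the hypothesis
\[ H_0: \textrm{the law of } X \textrm{ is the product of its } d \textrm{ marginals}. \]
The null law of a test statistic usually depends on the marginals, so the test is calibrated by permuting the observations of each component.

Jin and Matteson (2017) built such tests from energy distance and distance covariance. To save computation, they replaced the $n^d$ recombinations of the sample by one cyclically shifted sample. They also showed that tests of pairwise independence can miss mutual dependence. In both cases a fully random object is compared with one that looks random only when few coordinates are examined. We ask how much of a null distribution is determined by such local information. Matching moments does not answer this, since even the cube of a normal variable is not determined by its moments (Berg, 1988).

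For linear statistics of independent variables:
Diakonikolas, Gopalan, Jaiswal, Servedio and Viola (2010) showed that $k$-wise independent fair bits reproduce the law of any weighted sum within $k^{-1/2}$, up to a logarithm. Benjamini et al.\ (2012) treated the unweighted sum. Gopalan et al.\ (2010) allowed other marginals, under hypercontractivity conditions.

For polynomials of independent variables:
Diakonikolas, Kane and Nelson (2010) obtained the rate $k^{-1/9}$, up to logarithms, for quadratic polynomials of fair bits. Kane (2011) treated Gaussian polynomials, with an exponent that deteriorates with the degree. A recent preprint (arXiv:2612.47788) gives near-optimal bounds in the Gaussian case.

For permutation statistics:
The classical approximations are limit theorems, which need conditions on the data (Hoeffding, 1951; Barbour and Eagleson, 1986). Small families of exactly or nearly $k$-wise uniform permutations were studied by Kaplan et al.\ (2009), Alon and Lovett (2013) and Kuperberg et al.\ (2017). We know of no earlier bound for such families that tends to zero with $k$ uniformly in $n$ and in the data, even for linear statistics.

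We prove such a bound for every fixed order, with the optimal exponent. The permutation problem contains the problem for independent variables. We therefore also obtain the rate $k^{-1/2}$, up to logarithms, for polynomials of fixed degree under arbitrary marginals, with no moment condition.

Section \ref{perm} gives the definitions. Section \ref{main} states the main theorem and the five lemmas behind it. Section \ref{test} applies it to tests of mutual independence, section \ref{ex} gives examples, and section \ref{con} concludes. The proofs are in the appendix.

We use the following notation. Let $[n] = \{1, \dots, n\}$, let $S_n$ be the symmetric group, and let $\pi$ be its uniform law. Unless marked otherwise, $\E$ and the $\mathcal{L}_2$ norm $\|\cdot\|$ refer to the uniform law on the space at hand. The letters $C, c$ denote positive constants that depend only on $r$ and may change from line to line.

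\section{Permutation Statistics}\label{perm}

A \emph{pattern} $z$ is a partial injection of $[n]$, that is, a set of entries $(i, a)$ with distinct positions $i$ and distinct values $a$. Let $1_z(\sigma) = 1$ if $\sigma(i) = a$ for all $(i, a) \in z$, and $1_z(\sigma) = 0$ otherwise.

\begin{definition}
A function on $S_n$ has \emph{order at most $m$} if it lies in $V_m = \mathrm{span}\{1_z : |z| \le m\}$. A law $\mu$ on $S_n$ is \emph{$k$-wise uniform} if $\E_\mu v = \E_\pi v$ for all $v \in V_k$. Let
\[ \epsilon_r(k) = \sup |\mu(T \le x) - \pi(T \le x)|, \]
where the supremum is over all $n \ge k$, all $k$-wise uniform $\mu$, all $T \in V_r$ and all $x \in \mathbb{R}$.
\end{definition}

Spearman's $\rho$ has order at most 1. Kendall's $\tau$ and squared distance covariance have order at most 2. A random cyclic shift is 1-wise uniform. We write $P_m$ for the orthogonal projection onto $V_m$. The translations $v(\sigma) \mapsto v(\sigma\omega)$ preserve $V_m$.

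A \emph{matching} $M$ is a set of $\lfloor n/2 \rfloor$ disjoint pairs of positions. Its transpositions generate a group $G_M$, and we call each coset $\sigma G_M$ a \emph{cube}, with one bit for each pair. On a cube, a function in $V_m$ is a polynomial of degree at most $m$. Let $\Pi^M_j$ project onto degree at most $j$ on every cube, and let $\E_M$ average over all matchings. Such cubes are a familiar device; see, e.g., Filmus (2021).

\section{Approximation by $k$-wise Uniform Permutations}\label{main}

\begin{theorem}\label{t-main}
For every $r \ge 1$ there is a constant $C_r$ such that, for all $k \ge \max(r, 2)$,
\[ \frac{1}{4\sqrt{k+1}} \le \epsilon_r(k) \le \frac{C_r (\log k)^{C_r}}{\sqrt{k}}. \]
\end{theorem}

The plan is to construct low-order functions that are concentrated on $\{T > 0\}$ under $\pi$. We certify this concentration by expectations that are nearly the same under $\mu$. The main obstacle is that $T$ may take values on arbitrarily many scales.

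The first lemma converts low degree on cubes into low order on the group. It allows a different function for each matching.

\begin{lemma}\label{l-cube}
If $f = \E_M f_M$, then for every integer $m \ge 0$,
\[ \|f - P_m f\| \le e^{-m/100} \max_M \|f_M\| + \max_M \|f_M - \Pi^M_{m/100} f_M\|. \]
\end{lemma}

Given weights $w(z) \ge 0$ on the patterns of size $t$, define the \emph{load} of a pattern $y$ by
\[ L(y) = n^{|y| - t} \sum_{z \supseteq y} w(z). \]
Bounded loads are a form of the globalness condition of Keevash et al.\ (2024).

\begin{lemma}\label{l-load}
Let $1 \le t \le r$ and $n \ge C$. Suppose that $L(y) \le \Lambda$ for all $y$, including $y = \emptyset$. Let $m \ge 1$ and $v \in V_m$.

(i) The function $Y = \sum_z w(z) 1_z$ satisfies $\|Yv\| \le C \Lambda m^t \|v\|$.

(ii) If $F = \sum_z f(z) 1_z$ with $f(z)^2 \le w(z)$, then $\|(F - P_{t-1}F) v\| \le C \sqrt{\Lambda}\, m^t \|v\|$.
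\end{lemma}

In the remaining lemmas $D$ is an integer, sufficiently large in terms of $r$, and
\begin{equation}\label{setting}
k = \lceil C_0 D \log^6 D \rceil, \qquad n \ge k \textrm{ is even}, \qquad T \in V_r, \qquad |T| \ge 1 \textrm{ everywhere}.
\end{equation}
The constant $C_0 = C_0(r) \ge 1$ is chosen last, and the other constants do not depend on it. We write $\tO(x)$ for a quantity bounded by $Cx \log^C D$.

\begin{definition}
A function $F$ is \emph{$s$-tame} if $\|Fv\| \le s\, m^{r+1} \|v\|$ for all $m \ge D$ and $v \in V_m$.
\end{definition}

The absence of a tame family of patterns can be treated almost as a low-order event. The proof adapts the method of Bazzi (2009) and Razborov (2009).

\begin{lemma}\label{l-absent}
There is $c_1 = c_1(r) > 0$ with the following property. Let $N$ be a $D$-tame sum of indicators of patterns of size at most $r$, and let $\mu$ be $k$-wise uniform. If $v$ has order at most $c_1 k$, then
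\[ |\E_\mu [v^2 1\{N = 0\}] - \E_\pi [v^2 1\{N = 0\}]| \le e^{-c_1 k} \|v\|^2. \]
\end{lemma}

Next we divide most of $S_n$ into cells, on each of which $T$ mostly stays within $O(\log D)$ dyadic scales. On the Boolean cube, regularity lemmas serve this purpose (Diakonikolas et al., 2014). Here the large values of $T$ may come from any number of rare patterns, so a cell must also record which patterns are absent.

\begin{lemma}\label{l-cell}
There are a number $B$ with $D^{3r+4} \le B \le D^C$ and, for each matching $M$, disjoint cells $\Omega_\ell = Z_\ell \cap \{N_\ell = 0\}$, functions $T_\ell \in V_r$ and scales $\rho_\ell > 0$, such that the following hold.

(i) The event $Z_\ell$ prescribes $\sigma$ on at most $CD$ pairs of $M$. The function $N_\ell$ is a $G_M$-invariant, $D$-tame sum of indicators of patterns of size at most $r$.

(ii) $T = T_\ell$ on $\Omega_\ell$, and $1_{Z_\ell} T_\ell$ is $D\rho_\ell$-tame.

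(iii) $\sum_\ell \|1_{Z_\ell} v\|^2 \le D^{CD} \|v\|^2$ for all $v \in V_{D^2}$.

(iv) For independent uniform $\sigma$ and $M$, with probability $1 - \tO(D^{-1/2})$ there is an $\ell$ with $\sigma \in \Omega_\ell$ and $\rho_\ell / B \le |T(\sigma)| \le B\rho_\ell$.
\end{lemma}

Finally, let $\gamma = 2^{-r-2}$, and let $H$ be the least integer with $\Gamma := (1+\gamma)^H \ge 4B^2D^3$. Put
\[ J = \lceil \log_2 D \rceil, \qquad \tau = \Gamma^{-4J} D^{-2}. \]
Then $H \le C\log D$ and $\log(1/\tau) \le C\log^2 D$. For $h \in [H]$, the \emph{grid points of class $h$} are the numbers $(1+\gamma)^i$ with $i \equiv h \pmod H$. Let $A_h$ be the event that $|T - a| \le a/2$ for some grid point $a$ of class $h$.

\begin{lemma}\label{l-cut}
There are functions $\varphi_1, \dots, \varphi_H \ge 0$ on $S_n$ with $\sum_h \varphi_h \le 1$, and an integer $m \le CD\log^6 D$, such that
\[ \varphi_h \le \tau \textrm{ outside } A_h, \qquad \|\varphi_h - P_m \varphi_h\| \le 2\tau, \qquad \E \sum_h \varphi_h \ge \pi(T > 0) - \tO(D^{-1/2}). \]
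\end{lemma}

\section{Tests of Mutual Independence}\label{test}

Let $T$ be one of the statistics $\mathcal{Q}_n, \mathcal{Q}^\star_n, \mathcal{R}_n, \mathcal{S}_n$ of Jin and Matteson (2017). The first two are the energy distances from the empirical law to the product of its marginals and to the cyclically shifted sample. The last two are sums of squared distance covariances between disjoint groups of components. Let $T(\sigma_1, \dots, \sigma_d)$ be the value after the observations of each $X_j$ are permuted by $\sigma_j$. The exact p-value is the probability, under independent uniform permutations, that this is at least the observed value.

\begin{theorem}\label{t-pvalue}
For every data set and $2 \le k \le n$, replacing the uniform permutations by independent $k$-wise uniform ones changes the p-value by at most $d\,\epsilon_2(k)$. For fixed $d$ and $\varepsilon > 0$, the exact p-value can be computed within $\varepsilon$ by a deterministic algorithm that uses polynomially many (in $n$) evaluations and comparisons of $T$, and polynomial additional time.
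\end{theorem}

\begin{theorem}\label{t-product}
Let $k \ge r$, and let $Y_1, \dots, Y_d$ take values in arbitrary measurable spaces, with any $k$ or fewer of them independent. Let $\widetilde{Y}$ have the same marginals and mutually independent components. If $T(y) = \sum_{|S| \le r} f_S(y_S)$ with real measurable $f_S$, then
\[ \sup_x |\Pr(T(Y) \le x) - \Pr(T(\widetilde{Y}) \le x)| \le \epsilon_r(k). \]
\end{theorem}

Thus every distributional limit theorem for a real U- or V-statistic of fixed order, complete or incomplete, remains true under $k_n$-wise independence whenever $k_n \to \infty$.

\section{Illustrative Examples}\label{ex}

\begin{example}[cyclic shifts]
Let $X_1 = X_2$ be observed at $n \ge 3$ equally spaced points of a circle, listed in order. Among all permutations, distance covariance is largest exactly at the $2n$ symmetries of the polygon. The exact p-value is $2n/n!$, while the p-value from cyclic shifts is 1. So 1-wise uniformity gives no guarantee for calibration.
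\end{example}

\begin{example}[total variation]
A uniform even permutation is $(n-2)$-wise uniform, and its number of inversions, a statistic of order at most 2, is always even. So Kolmogorov distance cannot be replaced by total variation in Theorem \ref{t-main}.
\end{example}

\begin{example}[pairwise tests]
Sums and maxima of pairwise statistics underlie the tests of Han et al.\ (2017), Leung and Drton (2018) and Yao et al.\ (2018). Consider any test that compares such a sum or maximum with a nonrandom critical value and has level $\alpha$ under $H_0$. If the components of $X$ are $k$-wise independent, $k \ge 2$, then so are the $d$ columns of the sample. Apply Theorem \ref{t-product} to the columns, replacing a maximum by the number of exceedances. The power is at most $\alpha + \epsilon_2(k)$, for every $n$, every $d$ and every choice of pairwise statistics.
\end{example}

\section{Conclusion}\label{con}

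For statistics of fixed order, $k$-wise uniformity determines the permutation distribution within $k^{-1/2}$ up to logarithms, whatever the data. We have not removed the logarithms, and our constants grow rapidly with $r$. The algorithm of Theorem \ref{t-pvalue} is a complexity result, and is not a practical substitute for Monte Carlo calibration.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=0pt}
\item N. Alon and S. Lovett (2013). Almost $k$-wise vs.\ $k$-wise independent permutations, and uniformity for general group actions. \emph{Theory Comput.} 9.
\item A. D. Barbour and G. K. Eagleson (1986). Random association of symmetric arrays. \emph{Stochastic Anal. Appl.} 4.
\item L. Bazzi (2009). Polylogarithmic independence can fool DNF formulas. \emph{SIAM J. Comput.} 38.
\item I. Benjamini, O. Gurel-Gurevich and R. Peled (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.
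\item C. Berg (1988). The cube of a normal distribution is indeterminate. \emph{Ann. Probab.} 16.
\item I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio and E. Viola (2010). Bounded independence fools halfspaces. \emph{SIAM J. Comput.} 39.
\item I. Diakonikolas, D. Kane and J. Nelson (2010). Bounded independence fools degree-2 threshold functions. \emph{FOCS}.
\item I. Diakonikolas, R. Servedio, L.-Y. Tan and A. Wan (2014). A regularity lemma and low-weight approximators for low-degree polynomial threshold functions. \emph{Theory Comput.} 10.
\item D. Ellis, E. Friedgut and H. Pilpel (2011). Intersecting families of permutations. \emph{J. Amer. Math. Soc.} 24.
\item Y. Filmus (2021). Boolean functions on $S_n$ which are nearly linear. \emph{Discrete Anal.}
\item P. Gopalan, R. O'Donnell, Y. Wu and D. Zuckerman (2010). Fooling functions of halfspaces under product distributions. arXiv:1001.1593.
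\item F. Han, S. Chen and H. Liu (2017). Distribution-free tests of independence in high dimensions. \emph{Biometrika} 104.
\item W. Hoeffding (1951). A combinatorial central limit theorem. \emph{Ann. Math. Statist.} 22.
\item Z. Jin and D. S. Matteson (2017). Generalizing distance covariance to measure and test multivariate mutual dependence. arXiv:1709.02532.
\item V. Kabanets, D. Kane and Z. Lu (2017). A polynomial restriction lemma with applications. ECCC TR17-026.
\item D. Kane (2011). $k$-independent Gaussians fool polynomial threshold functions. \emph{CCC}; arXiv:1012.1614.
\item D. Kane (2014). The correct exponent for the Gotsman--Linial conjecture. \emph{Comput. Complexity} 23; arXiv:1210.1283.
\item E. Kaplan, M. Naor and O. Reingold (2009). Derandomized constructions of $k$-wise (almost) independent permutations. \emph{Algorithmica} 55.
\item P. Keevash, N. Lifshitz, E. Long and D. Minzer (2024). Hypercontractivity for global functions and sharp thresholds. \emph{J. Amer. Math. Soc.} 37.
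\item D. Koller and N. Megiddo (1994). Constructing small sample spaces satisfying given constraints. \emph{SIAM J. Discrete Math.} 7.
\item G. Kuperberg, S. Lovett and R. Peled (2017). Probabilistic existence of regular combinatorial structures. \emph{Geom. Funct. Anal.} 27.
\item D. Leung and M. Drton (2018). Testing independence in high dimensions with sums of rank correlations. \emph{Ann. Statist.} 46.
\item N. Linial, Y. Mansour and N. Nisan (1993). Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM} 40.
\item C. McDiarmid (2002). Concentration for independent permutations. \emph{Combin. Probab. Comput.} 11.
\item R. Meka, O. Nguyen and V. Vu (2016). Anti-concentration for polynomials of independent random variables. \emph{Theory Comput.} 12.
\item \emph{Near-optimal independence for fooling Gaussian PTFs}. Preprint, arXiv:2612.47788.
\item R. O'Donnell (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
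\item OpenAI (2026). Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math.
\item A. Razborov (2009). A simple proof of Bazzi's theorem. \emph{ACM Trans. Comput. Theory} 1.
\item M. Talagrand (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81.
\item S. Yao, X. Zhang and X. Shao (2018). Testing mutual independence in high dimension via distance covariance. \emph{J. R. Stat. Soc. B} 80.
\end{list}}

\section*{Appendix}

We prove Lemmas \ref{l-cube}--\ref{l-cut} and then Theorems \ref{t-main}--\ref{t-product}. Besides the basic representation theory of $S_n$, we use five published facts.

\medskip\noindent
(F1) Bonami's inequality (O'Donnell, 2014, Chapter 9). A polynomial $f$ of degree at most $a$ on a cube satisfies $\|f\|_q \le (q-1)^{a/2}\|f\|$ for $q \ge 2$. Hence $\Pr(|f| \ge \|f\|/2) \ge 9^{-a}/2$. By H\"older's inequality, if $g$ has degree at most $b$ and $\kappa > 0$, then
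\begin{equation}\label{holder}
\|fg\| \le (1 + 2/\kappa)^{a/2} (1 + 2\kappa)^{b/2} \|f\| \|g\|.
\end{equation}

\noindent
(F2) On a cube, the indicator that no member of a family of conjunctions of at most $r$ literals holds has Fourier weight at most $Ce^{-cj}$ above degree $j$ (Linial et al., 1993; O'Donnell, 2014, Chapter 4).

\medskip\noindent
(F3) Let $f$ be the sign of a polynomial of degree at most $2r$ in $b \ge 2$ uniform bits. The expected number of single flips that change $f$ is at most $C\sqrt{b}\log^C b$. Flipping each bit independently with probability $\delta < 1/2$ changes $f$ with probability at most $C\sqrt{\delta}\log^C(1/\delta)$ (Kane, 2014, Theorem 2 and Corollary 3 of the arXiv version).

\medskip\noindent
(F4) $V_m$ is the sum of the isotypic components of the partitions $\lambda$ whose \emph{level} $n - \lambda_1$ is at most $m$ (Ellis et al., 2011).

\medskip\noindent
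(F5) Let $\xi$ list the values of two independent uniform permutations. For a nonempty event $A$, let $d_A(\xi) = \sup_{u \ge 0, |u|_2 \le 1} \min_{\xi' \in A} \sum_i u_i 1\{\xi_i \ne \xi'_i\}$. Then $\Pr(A)\, \E \exp(c\, d_A^2) \le 1$ for an absolute $c > 0$ (Talagrand, 1995; McDiarmid, 2002).

\section*{Lemma \ref{l-cube}}

\begin{proof}
Restrict the irreducible representation $\lambda$, of level $l$, to $G_M$. Choose a character of $G_M$ with probability proportional to its multiplicity. Let $W$ be the number of pairs on which it equals $-1$. We claim that
\begin{equation}\label{weight}
\E\, 2^{-W} \le (16/17)^{l/2}.
\end{equation}
This is trivial for $n \le 1$. For $n \ge 2$, first restrict to $S_{n-2} \times S_2$, and choose an irreducible summand with probability proportional to its dimension. Let $I$ indicate that $S_2$ acts by the sign, and let $l - R$ be the level of the $S_{n-2}$ factor, so that $R \in \{0, 1, 2\}$.

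By Frobenius's formula, the normalized character of $\lambda$ at a transposition is at most $\sum_i \lambda_i(\lambda_i - 1)/(n(n-1)) \le 1 - l/(n-1)$. Thus $\E I \ge l/(2(n-1))$.

By the hook length formula, the last entry of a uniform standard tableau lies in the first row with probability at least $(\lambda_1 - \lambda_2)/n \ge 1 - 2l/n$. Applying this twice gives $\Pr(R \ge 1) \le 4l/(n-1) \le 8\, \E I$. Therefore
\[ \E [2^{-I} (17/16)^{R/2}] \le 1 - \tfrac12 \E I + \tfrac1{16}\Pr(R \ge 1) \le 1, \]
and (\ref{weight}) follows by induction on $n$.

The operator $\E_M \Pi^M_{m/100}$ is a convolution with a class function. So it acts on the component $\lambda$ as the scalar $\Pr(W \le m/100)$. For $l > m$ this is at most $2^{m/100}(16/17)^{m/2} \le e^{-m/50}$. Hence a unit vector $v \perp V_m$ satisfies $\E_M \|\Pi^M_{m/100} v\|^2 \le e^{-m/50}$. Now apply the Cauchy--Schwarz inequality to
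\[ \langle v, f \rangle = \E_M \langle \Pi^M_{m/100} v, f_M \rangle + \E_M \langle v, f_M - \Pi^M_{m/100} f_M \rangle. \qedhere \]
\end{proof}

\section*{Lemma \ref{l-load}}

\begin{proof}
(i) We show by induction on $t$ that
\begin{equation}\label{form}
\E[Yv^2] \le C\Lambda m^t \|v\|^2, \qquad v \in V_m.
\end{equation}
This suffices, because $Yv \in V_{m+t}$ and $P_{m+t} Y P_{m+t}$ is positive semidefinite. The case $t = 0$ is trivial.

A random set $A$ of $\lfloor n/2 \rfloor$ positions contains any given $t$ positions with probability at least $c$. By averaging, we may assume that all weighted patterns have their positions in one such $A$. For $i \in A$, let $Y_i$ be the part of $Y$ from the patterns that use position $i$. Let $K_i$ be the average of the translations by $(i\,j)$, $j \notin A$. Since $K_i$ is self-adjoint and $v^2 \le 2K_i(v^2) + 2(v - K_i v)^2$,
\[ \E[Yv^2] \le 2\,\E\Big[v^2 \sum_i K_i Y_i\Big] + 2\sum_i \E[Y_i (v - K_i v)^2]. \]

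For $(i, a) \in z$ we have $K_i 1_z \le (2/n) 1_{z \setminus \{(i,a)\}}$. Thus $\sum_i K_i Y_i \le 2\sum_{|y| = t-1} L(y) 1_y$. The weights $L(y)$ have loads at most $t\Lambda$, so induction bounds the first term.

Given $\sigma(i)$, the function $Y_i$ is a weighted count of patterns of size $t-1$ on $S_{n-1}$, with loads at most $C\Lambda$. By induction the second term is at most $C\Lambda m^{t-1} \sum_i \|v - K_i v\|^2$. Write $v^{ij}$ for the translate of $v$ by $(i\,j)$. The Fourier expansion on cubes gives $\sum_{\{i,j\} \in M} \|v - v^{ij}\|^2 \le 4m\|v\|^2$. Each pair lies in a random $M$ with probability at least $1/n$. So
\[ \sum_i \|v - K_i v\|^2 \le \frac2n \sum_{i < j} \|v - v^{ij}\|^2 \le 8m\|v\|^2, \]
which proves (\ref{form}).

(ii) We only use this part for even $n$. For odd $n$ the same proof applies, with the unmatched position held fixed on each cube. Let $F_M = (\Pi^M_t - \Pi^M_{t-1})F$, and let a bar denote the average over a cube. Each Fourier coefficient of $F_M$ is $2^{-t}$ times a signed sum of $4^t$ values $f(z)$. Each such $z$ is contained in some vertex of the cube and contributes to only one coefficient. Hence $\overline{F_M^2} \le 2^t\, \overline{Y}$. By (\ref{holder}) with $\kappa = 1/m$, and (\ref{form}) for translates of $v$,
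\[ \|F_M v\|^2 \le Cm^t\, \E[\overline{Y}\, \overline{v^2}] \le C\Lambda m^{2t}\|v\|^2. \]
With $\mathcal{A} = \E_M(\Pi^M_t - \Pi^M_{t-1})$, the same bound holds for $\mathcal{A}F$ and for all its translates.

It remains to invert $\mathcal{A}$ at level $t$. Let $|z| = t$. With probability $1 - O(1/n)$, the positions $i$ of $z$ have partners $i'$ in $M$ that are not positions of $z$. The degree-$t$ part of $1_z$ is then $2^{-t}\prod_{(i,a) \in z}(1_{(i,a)} - 1_{(i',a)})$, and otherwise it is zero. Expand the product and average over the partners. The sum of $1_{(i',a)}$ over the positions $i'$ outside $z$ equals 1 minus its sum over the $t$ positions of $z$. So $\mathcal{A}1_z - 2^{-t}1_z$ is a combination of indicators of patterns of size at most $t$, with absolute coefficients summing to at most $C/n$. Using the quotient $\ell_1$ norm on $V_t/V_{t-1}$, we see that each eigenvalue $a_\lambda$ of $\mathcal{A}$ at level $t$ is $2^{-t} + O(1/n)$.

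There are at most $C$ partitions of level $t$. So the polynomial $\Theta$ given by $x\Theta(x) = 1 - \prod_\lambda (1 - x/a_\lambda)$ has bounded degree and coefficients. As $\mathcal{A}$ vanishes on $V_{t-1}$,
\[ F - P_{t-1}F = \Theta(\mathcal{A})\mathcal{A}F. \]
On $V_t$, polynomial interpolation writes $\Pi^M_t - \Pi^M_{t-1}$ as a bounded combination of $t+1$ cube noise operators. Each of these is an average of translations. Thus $F - P_{t-1}F$ is a combination of translates of $\mathcal{A}F$, with absolute coefficients summing to at most $C$.
\end{proof}

\section*{Lemma \ref{l-absent}}

\begin{proof}
Let $g = 1\{N = 0\}$ and $K = \lfloor k/4 \rfloor$. For now let $v$ have order at most $2c_1k$.

Fix $l \ge K$. On a cube, only the parts of $g$ of degree above $l/200$ contribute to the part of $gv$ of degree above $l/100$, if $c_1$ is small. Apply (\ref{holder}) to $v$ and each homogeneous part of $g$, with $\kappa$ a small constant. By (F2), the sum of these contributions has norm at most $C^{1 + c_1k} e^{-cl}$ times the norm of $v$ on that cube. For small $c_1$, Lemma \ref{l-cube} with $f_M = gv$ gives
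\[ \|gv - P_l(gv)\| \le Ce^{-cl}\|v\|, \qquad l \ge K. \]
Let $u = P_K(gv)$. Since $Ngv = 0$, summing over the levels above $K$ gives
\[ \|Nu\| \le \sum_{l > K} D\, l^{r+1} Ce^{-cl}\|v\| \le e^{-c_2k}\|v\|, \]
where $c_2 > 0$ does not change if $c_1$ is decreased.

Since $N$ is a nonnegative integer, we have pointwise
\[ gv^2 \ge 2uv - u^2 - 2|Nu||v|. \]
The functions $uv, u^2, (Nu)^2, v^2$ lie in $V_k$. Also $\langle u, v \rangle = \E_\pi[gv^2] \ge \|u\|^2$. Hence
\begin{equation}\label{oneside}
\E_\mu[gv^2] \ge \E_\pi[gv^2] - 2e^{-c_2k}\|v\|^2.
\end{equation}

For the other direction let $v$ have order at most $c_1k$, and write $N = \sum_i 1_{z_i}$. Then $1 - g = \sum_i 1_{z_i} g_i$, where $g_i = 1\{\sum_{j < i} 1_{z_j} = 0\}$. Partial sums of $N$ are $D$-tame, so (\ref{oneside}) applies to $g_i$ and $1_{z_i}v$. Summing over $i$,
\[ \E_\mu[(1-g)v^2] \ge \E_\pi[(1-g)v^2] - 2e^{-c_2k}\,\E_\pi[Nv^2]. \]
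Finally $\E_\pi[Nv^2] \le Dk^{r+1}\|v\|^2$ and $\E_\mu v^2 = \E_\pi v^2$. Take $c_1 \le c_2/2$.
\end{proof}

\section*{Lemma \ref{l-cell}}

\begin{proof}
We first record a tail bound. Suppose that $F \in V_r$, that $Z$ prescribes at most $D^2$ values of $\sigma$, and that $1_ZF$ is $s$-tame. For $v \in V_{D^2}$, multiply $1_Zv$ by $F$ a total of $D^2$ times. All orders stay at most $(r+2)D^2$, so each step multiplies the norm by at most $D^{3r+3}s/2$. Therefore
\begin{equation}\label{tail}
\|1_Z 1\{|F| > D^{3r+3}s\}\, v\| \le 2^{-D^2}\|1_Zv\|.
\end{equation}

We explore $(\sigma, M)$ by a tree with stages $t = r, \dots, 1$. Let $D_t = C_2^{r-t}D$, where the integer $C_2 \ge 2$ is fixed in Step 4. A node at stage $t$ carries three objects:
\begin{itemize}
\item an event $Z$, which prescribes some \emph{revealed} pairs of $M$ and the values of $\sigma$ on them;
\item a $G_M$-invariant count $N$, such that the node is reached exactly on $Z \cap \{N = 0\}$;
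\item a function $T^{(t)}$ of order at most $t$ in the unrevealed part of $\sigma$, determined by the node.
\end{itemize}
At the root nothing is revealed, $N = 0$ and $T^{(r)} = T$. Given $Z$, the rest of $(\sigma, M)$ is a uniform permutation and an independent uniform matching on $n'$ points. At most $CD$ pairs will be revealed, so $n' \ge n/2$. Patterns and loads in Steps 1--5 refer to these $n'$ points.

\medskip\noindent\emph{Step 1: representations of the top-order part.}
A \emph{square} $(i, j; a, b)$ consists of two positions and two values. It can be filled by $\{(i,a), (j,b)\}$, with sign $+$, or by $\{(i,b), (j,a)\}$, with sign $-$. For $t$ disjoint squares, let $\Delta$ be the signed sum of $T^{(t)}$ over their $2^t$ fillings, with the rest of $\sigma$ fixed.

Modulo $V_{t-1}$, write $T^{(t)} = \sum_{\mathbf{i}, \mathbf{a}} f_0(\mathbf{i}, \mathbf{a}) \prod_{u=1}^t 1_{(i_u, a_u)}$. The sum is over all $t$-tuples, and $f_0$ is symmetric in its $t$ slots. Then $\Delta/t!$ is obtained from $f_0$ by applying, in each slot, the difference
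\[ f_0(i,a) - f_0(i,b) - f_0(j,a) + f_0(j,b). \]
In particular $\Delta$ does not depend on the rest of $\sigma$.

An \emph{anchor} is an ordered pattern $((j_u, b_u))_{u \le t}$. For a fixed anchor, $\Delta/t! - f_0$ is a sum of terms that each omit some $i_u$ or some $a_u$. These contribute only to $V_{t-1}$, because $\sum_i 1_{(i,a)} = \sum_a 1_{(i,a)} = 1$. So each anchor gives a representation
\[ T^{(t)} = \sum_{|z| = t} f(z) 1_z \pmod{V_{t-1}}. \]
If $z$ avoids the positions and values of the anchor, then $f(z)$ is the average of $\Delta$ over the $t!$ ways of joining the entries of $z$ to those of the anchor.

\medskip\noindent\emph{Step 2: the scale and the bad patterns.}
For an anchor and $s > 0$, maximize $L(\emptyset)$ over weights $w$ on the patterns of size $t$ that avoid the anchor, subject to
\begin{equation}\label{lp}
0 \le w(z) \le f(z)^2/s^2, \qquad L(y) \le 1 \textrm{ for all } y \ne \emptyset.
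\end{equation}
Let $s_t$ be the least $s \in \{1, 2, 4, \dots\}$ for which some anchor has maximum at most $D_t$. Fix such an anchor and an optimal $w$.

Call a nonempty pattern $y$ \emph{bad} if $L(y) = 1$, or if it is a single entry that uses a position or value of the anchor. If $z$ contains no bad pattern, optimality forces $w(z) = f(z)^2/s_t^2$. For every pattern $y_0$,
\[ \sum_{y \supseteq y_0,\ y \textrm{ bad}} n'^{\,|y_0| - |y|} \le \sum_{y \supseteq y_0} L(y)\, n'^{\,|y_0| - |y|} + 2t \le 2^tL(y_0) + 2t \le 2^tD_t + 2t. \]
By Lemma \ref{l-load}(i), applied to each pattern size, the number of bad patterns contained in $\sigma$ is $C$-tame. This holds on all of $S_n$, since replacing $n'$ by $n$ only lowers loads.

Let $F = \sum f(z)1_z$, summed over the $z$ that contain no bad pattern. Let $U_t = F - P_{t-1}F$, with the projection taken on $S_{n'}$. By Lemma \ref{l-load}(ii), $1_ZU_t$ is $Cs_t$-tame.

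\medskip\noindent\emph{Step 3: the children.}
Say that $y$ \emph{occurs} if some vertex of $\sigma G_M$ contains it. For fixed $M$, the indicator of this event is the sum of the indicators of the distinct translates of $y$. It is at most $2^r$ times the cube average of $1_y$. So the number $N^*$ of occurring bad patterns is $C$-tame.

Go through the bad patterns in a fixed order. Select a pattern if it occurs and uses no revealed position, and then reveal the pairs that meet it. A child is specified by the selected family and the newly revealed data. Given these data, that family is selected exactly when no other bad pattern occurs that avoids the pairs of the earlier members of the family. Add the number of such occurrences to $N$.

When the child is reached, every bad pattern contained in $\sigma$ uses a revealed position. So every nonzero term of $\sum f(z)1_z - F$ uses a revealed position. Such terms have order at most $t-1$ in the remaining positions. Collecting them with the other terms of lower order defines $T^{(t-1)}$, and
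\[ T^{(t)} = U_t + T^{(t-1)} \quad \textrm{whenever the child is reached}. \]

Given $Z$ and $M$, a family of $j \le CD$ bad patterns that meet disjoint sets of pairs occurs with probability at most $\prod_y (4/n')^{|y|}$. The sum over all such families is at most $(C_1D_t)^j/j!$, where $C_1 \ge 1$ does not depend on $C_2$. Discard the children with at least $j_t = \lceil e^2C_1D_t \rceil$ selected patterns. Given $Z$, this happens with probability at most $e^{-D_t}$. The conditional probabilities of the events $Z'$ of the retained children sum to at most $e^{C_1D_t}$. Hence
\begin{equation}\label{nodes}
\sum_{\textrm{nodes at stage } t} \Pr(Z) \le \exp(2C_1D_t/C_2).
\end{equation}

For fixed $M$, the cells are the retained leaves that agree with $M$. Put
\[ T_\ell = T^{(0)} + \sum_t U_t, \qquad \rho_\ell = |T^{(0)}| + \sum_t s_t, \]
where $T^{(0)}$ is a constant. Properties (i) and (ii) follow. At each node, $\sum 1_{Z'} \le 1_Z(1 + N^*)^{j_t}$. Tameness of $N^*$ then gives $\sum \|1_{Z'}v\|^2 \le D^{CD}\|1_Zv\|^2$ for $v \in V_{D^2}$, and (iii) follows.

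\medskip\noindent\emph{Step 4: a random cube sees the scale.}
Fix a node with $s_t > 1$. The unrevealed pairs and their values form $n'/2$ squares. For a set $S$ of $t$ squares, let $\Delta_S$ be the signed sum from Step 1. Define
\[ \nu = \max\Big\{ \sum_S x_S : \ 0 \le x_S \le \Delta_S^2/s_t^2, \ \ \sum_{S \ni l} x_S \le 1 \textrm{ for each square } l \Big\}. \]
This is constant on each cube. We claim that, for some $c_3 > 0$ not depending on $C_2$,
\begin{equation}\label{nu}
\Pr(\nu < c_3D_t \mid Z) \le e^{-c_3D_t}.
\end{equation}

Generate the squares from independent uniform permutations $\alpha, \beta$, the $l$-th square being $(\alpha_{2l-1}, \alpha_{2l}; \beta_{2l-1}, \beta_{2l})$. An ordered tuple $\mathbf{l}$ of $t$ distinct squares determines an anchor, from the entries $(j, b)$, and an ordered pattern $z$, from the entries $(i, a)$.

By minimality of $s_t$, every anchor has a solution of (\ref{lp}) at $s = s_t/2$ with $L(\emptyset) > D_t$. Fix one solution for each anchor. Put each weight $w(z)$ on one ordering of $z$ that maximizes $|\Delta|$, and put zero on the other orderings. This defines random weights $w_{\mathbf{l}} \le 4\Delta_{\mathbf{l}}^2/s_t^2$. Given the anchor, $z$ is uniform, so $\E w_{\mathbf{l}} \ge D_t n'^{-t}$. Thus $\E\sum_{\mathbf{l}} w_{\mathbf{l}} \ge cD_t$.

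Let $\Sigma_{\mathbf{l}}$ be the sum of $w_{\mathbf{l}'}$ over the tuples $\mathbf{l}'$ that share a square with $\mathbf{l}$. At most $Cn'^{\,t-u}$ tuples share exactly $u \ge 1$ squares. For each of them, condition on the squares of $\mathbf{l}$ and on the anchor of $\mathbf{l}'$. This fixes $u$ entries $y$ of its pattern. The conditional mean of $w_{\mathbf{l}'}$ is then at most $Cn'^{-(t-u)}L(y) \le Cn'^{-(t-u)}$. So $\Sigma_{\mathbf{l}}$ has mean at most $C$ given the squares of $\mathbf{l}$. The choice
\[ x_S = \frac{1}{4\,t!}\sum_{\mathbf{l} \textrm{ ordering } S} \frac{w_{\mathbf{l}}}{1 + \Sigma_{\mathbf{l}}} \]
is feasible. Jensen's inequality gives $\E\nu \ge cD_t$.

For an optimal $x$, let $\deg(l) = \sum_{S \ni l} x_S$. Changing some squares lowers $\nu$ by at most the sum of their degrees, and $\sum_l \deg(l)^2 \le t\nu$. Each square has four coordinates. So for $A = \{\nu \le a\}$ with $a = \E\nu/2$, we have $d_A^2 \ge (\nu - a)_+^2/(4t\nu)$. The right side is convex in $\nu$. By (F5) and Jensen's inequality, $\Pr(A) \le e^{-c\,\E\nu}$, which proves (\ref{nu}).

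Now choose $C_2$ with $2C_1/C_2 \le \min(c_3, 1)/2$. By (\ref{nodes}), the probability of reaching a discarded child, or a node with $s_t > 1$ and $\nu < c_3D_t$, is at most $Ce^{-cD}$.

\medskip\noindent\emph{Step 5: small values are rare.}
Condition on reaching a node with $s_t > 1$, on $M$, and on the cube, and suppose that $\nu \ge b := c_3D_t$. Since $N$ is $G_M$-invariant, the unrevealed bits are still uniform. As a polynomial in these bits, $T^{(t)}$ has top coefficients $\pm 2^{-t}\Delta_S$.

Take a feasible $x$ of total weight $b$. Partition the squares into at most $tb + 1$ groups, each of total degree at most 2. While the sets $S$ within unused groups carry weight at least $b/2$, some union of at most $t$ unused groups contains weight at least $b/(2(tb+1)^t)$. Make this union a block, which removes weight at most $2t$. We obtain $b' \ge b/(4t)$ disjoint blocks.

Fix all bits outside one block. The coefficients $\pm 2^{-t}\Delta_S$ inside the block are unchanged, so the restricted polynomial has norm at least $cs_tD^{(1-t)/2} \ge 2s_t/D^r$. Let $A = \{|T^{(t)}| < s_t/D^r\}$. By (F1), resampling any one block takes any point of $A$ out of $A$ with probability at least $c$. Hence
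\[ c\,b'\Pr(A) \le \sum_{\textrm{blocks}} \Pr(\textrm{resampling the block changes } 1_A) \le C\sqrt{b'}\log^C b'. \]
For the last inequality, condition on two independent copies of each block and on the remaining bits. Then apply (F3) to the $b'$ bits that choose between the copies. Thus $\Pr(A) = \tO(D^{-1/2})$. This passage from sensitivity to anti-concentration is known; see Meka et al.\ (2016) and Kabanets et al.\ (2017).

\medskip\noindent\emph{Step 6: property (iv).}
Combine Steps 4 and 5 with (\ref{tail}) for $v = 1$, summed by (\ref{nodes}). With probability $1 - \tO(D^{-1/2})$ we reach a cell, and at every stage
\[ s_t \le \max(1, D^r|T^{(t)}|), \qquad |U_t| \le D^{3r+4}s_t. \]
We have $|T| \ge 1$ and $|T^{(t-1)}| \le |T^{(t)}| + |U_t|$. Downward induction on $t$ gives $\rho_\ell \le D^C|T|$. Also $|T| \le D^{3r+4}\rho_\ell$.
\end{proof}

\section*{Lemma \ref{l-cut}}

\begin{proof}
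\emph{Step 1: products of smoothed functions.}
On a cube, let $x^S$ be $x$ with the bits in $S$ flipped. Put $\partial_ig(x) = g(x^{\{i\}}) - g(x)$ and $\partial_S = \prod_{i \in S}\partial_i$. Define a norm, increasing in $\theta > 0$, by
\[ [g]_\theta^2 = \max_x \sum_S \theta^{|S|}(\partial_Sg(x))^2. \]
Averaging over $x$ gives
\begin{equation}\label{fourier}
\sum_S (1 + 4\theta)^{|S|}\hat{g}(S)^2 \le [g]_\theta^2.
\end{equation}

Let $K_\delta$ average over independent flips of probability $\delta \le 1/2$. For one bit, $(K_\delta f)^2 + \delta(\partial K_\delta f)^2 \le K_\delta(f^2)$ at each point. Both sides are positive semidefinite forms in $f$, so the inequality tensorizes. Thus $[K_\delta f]_\delta \le \max|f|$.

Next, $\partial_S(fg)(x) = \sum_{A \subseteq S}\partial_Af(x)\,\partial_{S \setminus A}g(x^A)$. The Cauchy--Schwarz inequality with weights $a^{-|A|}b^{-|S \setminus A|}$ gives $[fg]_\theta \le [f]_a[g]_b$ when $1/\theta = 1/a + 1/b$. So a product $g$ of at most $R$ functions $K_{\delta'}f$, with $\delta \le \delta' \le 1/2$ and $|f| \le 1$, satisfies $[g]_{\delta/R} \le 1$.

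\medskip\noindent\emph{Step 2: one interval.}
Regard $T$ as a polynomial on a cube. Let $\delta = 1/D$, $a > 0$ and $I = [(1-\gamma)a, (1+\gamma)a]$. Let $u$ be the average of $K_{|S|\delta}1\{T \notin I\}$ over the nonempty $S \subseteq [r+1]$.

Assign the bits independently to $r+1$ disjoint groups, each with probability $\delta$, leaving the other bits unassigned. Let $x(S)$ be $x$ with the groups in $S$ flipped. Since $T$ has degree at most $r$,
\[ T(x) = \sum_{S \ne \emptyset}(-1)^{|S|+1}T(x(S)). \]
If $u(x) \le 2\gamma$, a union bound shows that all $T(x(S))$ lie in $I$ with positive probability. The coefficients sum to 1, so then $|T(x) - a| \le 2^{r+1}\gamma a = a/2$.

Let $\psi = \Psi(u)$, where $\Psi(u) = \Pr(\mathrm{Bin}(b, u) \le 3\gamma b/2)$ and $b = \lceil C\log(1/\tau) \rceil$. By Hoeffding's inequality, $\psi \le \tau$ where $|T - a| > a/2$, and $\psi \ge 1 - \tau$ where $u \le \gamma$. By (F3) and Markov's inequality,
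\begin{equation}\label{stable}
\Pr(T \in I,\ \psi < 1 - \tau) = \tO(D^{-1/2}).
\end{equation}

\noindent\emph{Step 3: all scales.}
Fix $M$. A cell $\Omega_\ell$ meets each cube in the empty set or in a subcube with at most $CD$ fixed bits. Let $a_{\ell h}$ be the grid point of class $h$ in $(2B\rho_\ell/\Gamma,\ 2B\rho_\ell]$. On each such subcube construct $\psi_h$ as in Step 2, with $a = a_{\ell h}$, and put
\[ \varphi_h^M = \psi_h\prod_{h' < h}(1 - \psi_{h'}). \]
Put $\varphi_h^M = 0$ outside the cells, and $\varphi_h = \E_M\varphi_h^M$. Then $\sum_h\varphi_h \le 1$, and $\varphi_h \le \tau$ outside $A_h$.

The $H$ intervals $I$ cover $[\rho_\ell/B, B\rho_\ell]$, and $\sum_h\varphi_h^M \ge \max_h\psi_h$. So (\ref{stable}) and Lemma \ref{l-cell}(iv) give the lower bound on $\E\sum_h\varphi_h$.

On each subcube, $\varphi_h^M$ is a polynomial in the functions $u$ of degree at most $R = bH \le C\log^3D$. Its absolute coefficients sum to at most $4^R$. By Step 1, $[\varphi_h^M]_{\delta/R} \le 4^R$. By (\ref{fourier}), it is within $\tau$ in $\mathcal{L}_2$ of a polynomial of degree at most $CDR^2$. Multiplying by the indicators of the disjoint subcubes adds at most $CD$ to the degree. Lemma \ref{l-cube} now gives $\|\varphi_h - P_m\varphi_h\| \le 2\tau$ for some $m \le CD\log^6D$.
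\end{proof}

\section*{Theorem \ref{t-main}}

\begin{proof}
(i) Upper bound. Conditioning on $\sigma(n)$ reduces odd $n$ to even $n$, and lowers $k$ by one. Since $S_n$ is finite, we may shift the threshold slightly and rescale, so that the threshold is 0 and $|T| \ge 1$. We may also lower $k$ and replace $T$ by $-T$. Bounded $k$ is absorbed in $C_r$. So it suffices to prove, in the setting (\ref{setting}), that
\begin{equation}\label{goal}
\mu(T > 0) \ge \pi(T > 0) - \tO(D^{-1/2}).
\end{equation}

Fix a matching for which the event in Lemma \ref{l-cell}(iv) has $\pi$-probability $1 - \tO(D^{-1/2})$. Let $q_h = P_m\varphi_h$, with $m$, $\varphi_h$ and $a_{\ell h}$ as in Lemma \ref{l-cut} and its proof. Define
\[ \zeta_{\ell h} = (1 - T_\ell/a_{\ell h})^{2J}, \qquad W_\ell = \sum_h q_h(1 - \zeta_{\ell h}), \qquad e_{\ell h} = q_h\zeta_{\ell h}(1 - \zeta_{\ell h}), \]
\[ \Phi = \sum_\ell 1_{\Omega_\ell}\Big[1 - (1 - W_\ell)^2 - DH\sum_h e_{\ell h}^2\Big]. \]

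\emph{$\Phi$ is nearly a minorant.} Clearly $\Phi \le 1$. On $\Omega_\ell \cap \{T < 0\}$ we have $\zeta_{\ell h} \ge 1$, so $W_\ell^2 \le H\sum_h e_{\ell h}^2$ and $\Phi \le 2W_\ell - DW_\ell^2 \le 1/D$. Hence
\begin{equation}\label{minor}
\mu(T > 0) \ge \E_\mu\Phi - 1/D.
\end{equation}

\emph{$\Phi$ has nearly the same mean under $\mu$ and $\pi$.} Let $v$ be one of $1$, $1 - W_\ell$ and $e_{\ell h}$. Then $1_{Z_\ell}v$ has order at most $CD + m + 4Jr$. Choose $C_0$ so that this is at most $c_1k$. The function $1_{Z_\ell}T_\ell/a_{\ell h}$ is $D\Gamma$-tame, so
\[ \|1_{Z_\ell}v\|^2 \le D^{CJ}\Big(\|1_{Z_\ell}\|^2 + \sum_h\|1_{Z_\ell}q_h\|^2\Big). \]
By Lemma \ref{l-cell}(iii), the sum of these norms over $\ell$ and $v$ is at most $D^{CD}$. Lemma \ref{l-absent} gives
\begin{equation}\label{same}
|\E_\mu\Phi - \E_\pi\Phi| \le D^{CD}e^{-c_1k} \le 1/D.
\end{equation}

\emph{The mean of $\Phi$ under $\pi$.} Let $G = \bigcup_\ell(\Omega_\ell \cap \{|T| \le B\rho_\ell\})$. By (\ref{tail}), the complement of $G$ contributes at most $D^{CD}4^{-D^2} \le 1/D$ in absolute value. On $G$ we drop the index $\ell$.

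On $G$ we have $|T|/a_h \le \Gamma/2$, so $|1 - \zeta_h|$ and $|\zeta_h(1 - \zeta_h)|$ are at most $\Gamma^{4J}$. Also $\|q_h - \varphi_h1_{A_h}\| \le 3\tau$. So replacing $q_h$ by $\varphi_h1_{A_h}$ changes each of $1_Gq_h(1 - \zeta_h)$ and $1_Ge_h$ by at most $3D^{-2}$ in norm.

At a point of $G \cap A_h$ we have $|T - a| \le a/2$ for a grid point $a \le 2B\rho$ of class $h$. There are two cases.
\begin{itemize}
\item If $a = a_h$, then $0 \le \zeta_h \le 4^{-J} \le D^{-2}$.
\item If $a \le a_h/\Gamma$, then $0 \le 1 - \zeta_h \le 3J/\Gamma \le D^{-2}$, and $0 < T \le 3B\rho/\Gamma < \rho/B$.
\end{itemize}
In both cases $0 \le \zeta_h \le 1$ and $\zeta_h(1 - \zeta_h) \le D^{-2}$. Hence $\|1_Ge_h\| \le 4D^{-2}$.

The function $W' = \sum_h\varphi_h1_{A_h}(1 - \zeta_h)$ lies in $[0, 1]$ on $G$, and $\|1_G(W - W')\| \le 3HD^{-2}$. Since $1 - (1 - W')^2 \ge W'$,
\[ \E_\pi\Phi \ge \E_\pi[1_GW'] - C/D. \]
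On the event of Lemma \ref{l-cell}(iv) the second case cannot arise, so there $W' \ge \sum_h\varphi_h - H\tau - D^{-2}$. Lemma \ref{l-cut} now gives $\E_\pi\Phi \ge \pi(T > 0) - \tO(D^{-1/2})$. Together with (\ref{minor}) and (\ref{same}), this proves (\ref{goal}).

(ii) Lower bound. We use the standard parity example. Take $k+1$ fair bits, and condition the parity of their sum so that the sum never equals $\lfloor (k+1)/2 \rfloor$. Any $k$ of the bits are independent. Under mutual independence that value has probability at least $1/(2\sqrt{k+1})$. So the two distribution functions differ somewhere by at least half of this. Apply Theorem \ref{t-product}, whose proof does not use the present theorem.
\end{proof}

\begin{remark}
The dependence of the logarithmic exponent on $r$ comes only from (F3). A recent preprint (OpenAI, 2026) bounds the average sensitivity of a degree-$r$ threshold function of $b$ bits by $8r\sqrt{b}$, which removes the logarithms from (F3). With that result, the same proof gives $\epsilon_r(k) \le C_r(\log k)^4/\sqrt{k}$.
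\end{remark}

\section*{Theorem \ref{t-pvalue}}

\begin{proof}
Fix all permutations except $\sigma_j$. Each distance in $\mathcal{Q}_n$ or $\mathcal{Q}^\star_n$ involves at most two values of $\sigma_j$. A squared distance covariance that involves $X_j$ equals $n^{-2}\sum_{i,l}a_{il}b_{il}$. Here $a$ is the distance matrix of the group that contains $X_j$, and $b$ is the doubly centered distance matrix of the other group. So $T$ has order at most 2 in $\sigma_j$. Replacing the permutations one at a time gives the bound $d\,\epsilon_2(k)$.

By Theorem \ref{t-main}, some $k = k(d, \varepsilon)$ makes this at most $\varepsilon$. If $n < k$, enumerate all permutations. Otherwise we construct a $k$-wise uniform law on at most $n^{2k}$ permutations, by pruning as in Koller and Megiddo (1994).

A uniform permutation is a product $\omega_1\cdots\omega_n$ of independent factors, with $\omega_i$ uniform on $\{(i\,j) : j \ge i\}$. Suppose a law on at most $n^{2k}$ points agrees on $V_k$ with that of $\omega_1\cdots\omega_i$. Multiplying by $\omega_{i+1}$ preserves the agreement, since $V_k$ is translation invariant. The agreement is a system of at most $n^{2k}$ linear equations in the weights. A basic nonnegative solution therefore restores the bound on the support. The coefficients are 0 or 1, and the right sides have denominators dividing $n!$. So each step takes polynomial time. Finally, sum over the at most $n^{2kd}$ points of the product of $d$ such laws.
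\end{proof}

\section*{Theorem \ref{t-product}}

\begin{proof}
Approximate each $f_S$ in probability by functions that are measurable with respect to finite partitions of the coordinates. Since $k \ge r$, the approximation holds under both laws. Kolmogorov bounds pass to weak limits, so we may assume finite alphabets with no null atoms. By attaching independent unused entries to each $Y_j$, we may also assume a common marginal $\theta$. Let $\eta$ be the law of $Y$.

Color $[n]$ with the letters of the alphabet, in proportions that tend to $\theta$ as $n \to \infty$. Let $\chi(\sigma)$ list the colors of $\sigma(1), \dots, \sigma(d)$. Its law $\theta_n$ under $\pi$ tends to $\theta^{\otimes d}$. Fix $0 < a < 1$. For large $n$,
\[ \theta_n + a(\eta - \theta^{\otimes d}) \]
is a probability law. Define $\mu$ by giving $\chi$ this law, and taking $\sigma$ uniform given $\chi$.

We check that $\mu$ is $k$-wise uniform. Split a pattern $z$ of size at most $k$ into $z_1$, with positions in $[d]$, and the rest $z_2$. For a color $i$, let $n_i$ be the size of its class, $N_i$ its count in $\chi$, and $v_i$ its count among the values of $z_2$. Then $\E_\pi[1_z \mid \chi]$ is a constant times
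\[ 1\{\chi \textrm{ agrees with } z_1\}\prod_i (n_i - N_i)(n_i - N_i - 1)\cdots(n_i - N_i - v_i + 1). \]
This is a sum of functions of at most $k$ coordinates of $\chi$. So it has the same mean under $\eta$ and $\theta^{\otimes d}$, and $\E_\mu1_z = \E_\pi1_z$.

Finally $T \circ \chi \in V_r$, so $a\,|\eta(T \le x) - \theta^{\otimes d}(T \le x)| \le \epsilon_r(k)$. Let $a \to 1$.
\end{proof}

\end{document}
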